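# A short proof for partitioning problems in dense hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Czygrinow used an algorithmic regularity lemma to approximate the general partitioning problem and the discrepancy problem in $l$-uniform hypergraphs within an additive error $\eta n^l$, in deterministic time $O(n^{2l-1}\log^2 n)$. We give a short self-contained proof of both results. The algorithm greedily chooses a few $(l-1)$-tuples, sorts the vertices by their adjacency to them, and tries all partitions made of a bounded number of fixed intervals of the sorted list. For fixed $l\ge 2$, fixed $\eta$ and a fixed number of classes, it runs in time $O(n^{l+1})$.

*Keywords*: Hypergraph partitioning; Deterministic approximation; Discrepancy

## 1. Introduction

Many NP-hard optimization problems become easy to approximate when the input is dense. For Max-Cut this was shown by Arora, Karger and Karpinski [2] and by Fernandez de la Vega [8], who guess how an optimal cut divides a random sample of vertices. Goldreich, Goldwasser and Ron [11] and Mathieu and Schudy [17] gave particularly simple algorithms of this kind. These algorithms are randomized, and their analyses judge a sample by reference to the unknown optimum. Trying all samples removes the randomness, but makes the exponent of the running time depend on the accuracy.

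Regularity lemmas give deterministic algorithms with a fixed exponent. Czygrinow [4] took this route for hypergraphs, using the algorithmic lemma of Czygrinow and Rödl [5], which extends that of Alon et al. [1]. The weak regularity lemma of Frieze and Kannan [10] is a lighter tool for the same purpose. Deterministic versions for graphs and matrices were given by Dellamonica et al. [6], by Fox, Lovász and Zhao [9], and recently by Ivan and Vladu [13]. For tensors, see also [15]. These algorithms need a subroutine that either certifies the current approximation or finds a witness against it, and an iteration that corrects the approximation. The optimization problem is then solved on the approximating object.

In this note we prove the two theorems of [4] without a regularity test, a witness or an approximating object. We choose a sample that reproduces the codegrees of pairs of vertices. This condition does not mention the optimum, so it can be met greedily, and the resulting sample serves all partitions at once. The whole proof consists of a variance identity, a telescoping sum and a sorting argument.

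Write $[k]=\{1,\dots,k\}$. Let $H=(V,E)$ be an $l$-uniform hypergraph, so that $E\subset\binom Vl$, and let $n=|V|$.

**Definition 1.** An edge is *crossing* for a partition $V_1\cup\dots\cup V_k$ of $V$ if its vertices lie in $l$ different classes. We write $f(V_1,\dots,V_k)$ for the number of crossing edges, and $\bar f(H)$ for the maximum of $f$ over partitions into $k$ nonempty classes.

Throughout, the constants in $O(\cdot)$ may depend on $k$, $l$ and $\eta$, as they do in [4].

**Theorem 2.** *Let $k\ge l\ge2$. There is a deterministic algorithm that, given $0<\eta<1$ and an $l$-uniform hypergraph $H$ on $n\ge k$ vertices, finds in time $O(n^{l+1})$ a partition into nonempty classes $V_1,\dots,V_k$ with*
$$f(V_1,\dots,V_k)\ge \bar f(H)-\eta n^l .$$

In the second problem we are given a coloring $\chi:\binom{[n]}l\to\{-1,1\}$. Put
$$d(S)=\Big|\sum_{e\in\binom Sl}\chi(e)\Big|,\qquad \operatorname{disc}(\chi)=\max_{S\subset[n]}d(S).$$

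**Theorem 3.** *Let $l\ge2$. There is a deterministic algorithm that, given $0<\eta<1$ and $\chi:\binom{[n]}l\to\{-1,1\}$, finds in time $O(n^{l+1})$ a set $S^*\subset[n]$ with*
$$d(S^*)\ge\operatorname{disc}(\chi)-\eta n^l .$$

Theorems 2 and 3 of [4] have the same conclusions with running time $O(n^{2l-1}\log^2n)$. They follow from ours, since $l+1\le 2l-1$ for $l\ge2$. For $l=1$ both problems are solved exactly in linear time: every edge is crossing, and the larger color class of $\chi$ maximizes $d$. Our aim is simplicity. The hidden constant is doubly exponential in a power of $1/\eta$, and for graphs the method of [9] has a better dependence on $n$.

The individual ideas have earlier sources. Lemma 5 is Maurey's sampling argument [18], in the greedy form associated with Jones [14] and Barron [3], applied to a Gram matrix. The principle that sampled columns capture a matrix once they reproduce its Gram matrix is used by Drineas, Kannan and Mahoney [7]. Vertices are classified by their adjacency to a random sample in [11] and by Ishigami [12]. Codegrees are used to control regularity in [1] and by Lovász and Szegedy [16]. Lemma 6 does the job usually given to weak regularity, and its telescoping sum is familiar from counting lemmas. A final exhaustive search of bounded size also appears in [4,10]. Our contribution is to combine these ideas into a direct proof. No result from the cited papers is assumed.

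## 2. Preliminaries

We treat both problems in one notation. Let $k,l\ge2$, let $w:V^l\to\{-1,0,1\}$ be invariant under permutations of its arguments, and let $\varphi:[k]^l\to\{0,1\}$. The *value* of a labeling $c:V\to[k]$ is
$$F(c)=\frac1{l!}\sum_{(v_1,\dots,v_l)\in V^l}w(v_1,\dots,v_l)\,\varphi\big(c(v_1),\dots,c(v_l)\big).\tag{1}$$
Relabeling one vertex affects at most $ln^{l-1}$ terms of the sum, each by at most $1$. It therefore changes $F$ by at most $n^{l-1}$.

**Definition 4.** The *link* of a tuple $T\in V^{l-1}$ is the vector $a_T\in\{-1,0,1\}^V$ given by $a_T(v)=w(T,v)$.

We write $\mathbb E_T$ for the average over all $T\in V^{l-1}$. For matrices we use $\langle X,Y\rangle=\sum_{u,v}X_{uv}Y_{uv}$ and $\|X\|^2=\langle X,X\rangle$. Running times count arithmetic operations on integers of $O(\log n)$ bits.

**Lemma 5.** *For every fixed integer $s\ge1$ one can find, deterministically and in time $O(n^{l+1})$, tuples $T_1,\dots,T_s$ such that every $z\in[-1,1]^V$ orthogonal to $a_{T_1},\dots,a_{T_s}$ satisfies*
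$$\mathbb E_T\,|a_T\cdot z|\le s^{-1/4}\,n .$$

**Proof.** Put $A_T=a_Ta_T^{\top}$ and $C=\mathbb E_TA_T$, and note that $\|A_T\|\le n$. (For a hypergraph, $C$ is the normalized matrix of codegrees.) Start with $D_0=0$. For $j=1,\dots,s$, choose $T_j\in V^{l-1}$ to minimize the norm of
$$D_j=D_{j-1}+C-A_{T_j},$$
allowing repetitions. There are $n^{l-1}$ tuples and each matrix has $n^2$ entries, so computing $C$ and making the $s$ choices takes time $O(n^{l+1})$. All entries become integers on multiplication by $n^{l-1}$.

A minimum is at most an average, and $C-A_T$ has average zero. Hence
$$\|D_j\|^2\le\mathbb E_T\|D_{j-1}+C-A_T\|^2=\|D_{j-1}\|^2+\mathbb E_T\|A_T\|^2-\|C\|^2\le\|D_{j-1}\|^2+n^2 .$$
Thus $D_s=sC-\sum_jA_{T_j}$ has norm at most $\sqrt s\,n$.

Now $\langle A_T,zz^\top\rangle=(a_T\cdot z)^2$, and this vanishes for $T=T_1,\dots,T_s$. By the Cauchy–Schwarz inequality,
$$s\,\big(\mathbb E_T|a_T\cdot z|\big)^2\le s\,\mathbb E_T(a_T\cdot z)^2=\langle D_s,zz^\top\rangle\le\sqrt s\,n\cdot n .\qquad\square$$

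## 3. The general partitioning problem

The following algorithm approximately maximizes any function of the form (1). The idea is that vertices on which the chosen links agree are nearly interchangeable. An optimal labeling can therefore be rearranged into a few long runs, which can be guessed.

**Algorithm 1.** Set $s=\lceil(2k/\eta)^4\rceil$ and $m=\lceil 2k3^s/\eta\rceil$.

1. Find $T_1,\dots,T_s$ as in Lemma 5. Call $(a_{T_1}(v),\dots,a_{T_s}(v))$ the *type* of the vertex $v$.
2. List the vertices so that those of each type are consecutive. Cut the list into $m$ intervals, possibly empty, of at most $\lceil n/m\rceil$ vertices each.
3. Among the labelings that are constant on every interval, return one of largest value $F$.

There are at most $3^s$ types, so Step 2 takes time $O(n)$. Step 3 evaluates (1) at most $k^m$ times, each in time $O(n^l)$. The total time is $O(n^{l+1})$.

**Lemma 6.** *If $c'$ is obtained from $c$ by permuting the labels among the vertices of each type, then $|F(c)-F(c')|\le\eta n^l/2$.*

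**Proof.** For $i\in[k]$ let $z_i=\mathbf 1_{\{c=i\}}-\mathbf 1_{\{c'=i\}}$. On the vertices of any one type, $z_i$ sums to zero and each of $a_{T_1},\dots,a_{T_s}$ is constant. So $z_i$ is orthogonal to these links, and Lemma 5 applies to it.

In the sum in (1), replace $c$ by $c'$ in the $l$ arguments of $\varphi$, one argument at a time. At the $j$th step, let $T$ denote $(v_1,\dots,v_l)$ with $v_j$ omitted, and put
$$\varphi_T(i)=\varphi\big(c'(v_1),\dots,c'(v_{j-1}),\,i,\,c(v_{j+1}),\dots,c(v_l)\big)\in\{0,1\}.$$
Since $w$ is symmetric, the sums before and after this step differ by
$$\sum_T\sum_{v\in V}a_T(v)\big(\varphi_T(c(v))-\varphi_T(c'(v))\big)=\sum_{i=1}^k\sum_T\varphi_T(i)\,(a_T\cdot z_i).$$
By Lemma 5, this has absolute value at most $k\,n^{l-1}\cdot s^{-1/4}n\le\eta n^l/2$. Adding the $l$ steps and dividing by $l!$ proves the lemma. $\square$

**Lemma 7.** *Algorithm 1 returns a labeling of value at least $\max_cF(c)-\eta n^l$.*

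**Proof.** Take an optimal labeling. Within each type, permute its labels so that they are nondecreasing along the list. By Lemma 6 this costs at most $\eta n^l/2$.

The list now consists of at most $k3^s$ runs of equal labels, so the labeling is constant on all but at most $k3^s$ of the intervals. Give every vertex the label of the first vertex of its interval. The number of vertices whose label changes is at most
$$k3^s\big(\lceil n/m\rceil-1\big)\le k3^s\,n/m\le\eta n/2 .$$
Each change costs at most $n^{l-1}$, so we lose at most another $\eta n^l/2$. The resulting labeling is one of those examined in Step 3. $\square$

**Proof of Theorem 2.** Let $w(v_1,\dots,v_l)$ be the indicator that $\{v_1,\dots,v_l\}\in E$, and let $\varphi$ be the indicator that its arguments are distinct. Then $F(c)$ is the number of crossing edges for the classes $V_i=c^{-1}(i)$. By Lemma 7, Algorithm 1 finds classes with at least $\bar f(H)-\eta n^l$ crossing edges.

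While some class is empty, move into it one vertex from a class with at least two vertices. Such a class exists because $n\ge k$, and every crossing edge remains crossing. $\square$

## 4. Discrepancy

Algorithm 1 does not require $k\ge l$, so we may apply it with $V=[n]$ and $k=2$. Let $w(v_1,\dots,v_l)=\chi(\{v_1,\dots,v_l\})$ if the $v_i$ are distinct, and let $w=0$ otherwise. Let $\varphi$ be the indicator that all its arguments equal $1$. For $S=c^{-1}(1)$ we then have
$$F(c)=\sum_{e\in\binom Sl}\chi(e).\tag{2}$$

**Algorithm 2.**

1. Run Algorithm 1 for $(w,\varphi)$ and for $(-w,\varphi)$, obtaining labelings $c_+$ and $c_-$.
2. Return as $S^*$ whichever of $c_+^{-1}(1)$ and $c_-^{-1}(1)$ has the larger value of $d$.

**Proof of Theorem 3.** The two runs and the comparison take time $O(n^{l+1})$. By (2) and Lemma 7,
$$d(S^*)\ge\max\{F(c_+),-F(c_-)\}\ge\max_c|F(c)|-\eta n^l=\operatorname{disc}(\chi)-\eta n^l.\qquad\square$$
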